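# One Parity Constraint Can Shrink the Mean-Field Gap Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Random parity constraints turn mean-field inference into a provably accurate estimator of the marginal likelihood of a model with $n$ binary latent variables. The known guarantees may use close to $n$ constraints, while experiments use only a few. We determine, up to polylogarithmic factors, how much $k$ constraints can achieve. We construct posteriors on which a single random constraint reduces the optimal variational gap, with high probability, from at least $G$ nats to $\log G+O(1)$, for $G$ up to $\sqrt n/\mathrm{polylog}(n)$. Conversely, consider any posterior whose logarithm has range at most $M$. If $k$ constraints bring its gap down to $g\ge1$ with probability at least $1/n$, then its gap without constraints is

$$\tilde O\Big(k+g+\min\big\{e^g,\sqrt{g\min\{n,\log M\}}\big\}\Big).$$

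This is tight for $k\le n/2$, $12\le g\le n$ and $M\ge10n$. For sigmoid belief networks of polynomial size and weights, it follows that a polynomial-factor approximation needs as many constraints as there are nats in the mean-field gap, up to polylogarithmic factors.

## 1 Introduction

Latent variable models are commonly trained by maximizing a variational lower bound on the marginal log-likelihood. When the variational family is fully factored, this bound can miss the true value by a number of nats proportional to the number $n$ of latent variables.

Grover and Ermon [7], building on Hsu, Achim and Ermon [9], address this with random projections. They impose $k$ random parity constraints, run mean-field inference on the $n-k$ variables that remain free, and multiply the result by $2^k$. For some $k$, the median of the optimal solutions is within a factor $32(n+1)$ of the marginal likelihood with high probability. The proof uses only point masses, for which $k$ must be nearly as large as the min-entropy of the posterior. The experiments in [7] use 5 to 20 constraints on 200 variables.

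This leaves open what a *small* number of constraints can do. The factor $2^k$ suggests that each constraint is worth about one bit. However, a constrained variable becomes a parity of the free ones, so every projection gives a different variational family, and the optimizer may adapt to it.

We show that this effect can be exponentially large, and we determine its limits. Our contributions are the following:

1. We construct posteriors on which one random constraint reduces a mean-field gap of $G$ or more to $\log G+O(1)$, for $G$ up to $\sqrt n/\mathrm{polylog}(n)$. The construction is probabilistic and uses log-probabilities of very large magnitude.
2. We prove a converse for every posterior. Under mild restrictions on the parameters, the two results give the trade-off between the number of constraints, the two gaps and the range of the log-posterior, up to polylogarithmic factors.
3. We deduce lower bounds, valid for each individual model, on the number of constraints needed by the mean and median estimators of [7].

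## 2 Background setup

Fix a model $p_\theta(\mathbf x,\mathbf z)$ with $\mathbf z\in\{0,1\}^n$ and an observation $\mathbf x$. Write $p(\mathbf z)=p_\theta(\mathbf z|\mathbf x)$. Every distribution $p$ arises in this way, from a uniform prior and one binary observation whose likelihood is proportional to $p$. The *range* of $p$ is $\log(\max p/\min p)\in[0,\infty]$.

Logarithms are natural, $\log_+=\max\{\log,0\}$, and $\ell=\lceil\log n\rceil$. Throughout, $n$ exceeds an absolute constant. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and fixed powers of $\ell$.

### 2.1 Mean-field inference

The best mean-field lower bound equals $\log p_\theta(\mathbf x)-G_0$, where the *mean-field gap* is

$$G_0=\min_{q\text{ product}}\mathrm{KL}(q\|p).$$

A point mass at the mode shows that $G_0\le n\log2$.

### 2.2 Mean-field inference after a random projection

Following [7, Section 4.2] and [9], we put the constraints in row-reduced form. Write $\mathbf z=(y,u)$, with $k$ constrained variables $y$ and $n-k$ free variables $u$. The constraints read $y=h(u)$, where $h(u)=Au+b \bmod 2$ is a uniformly random affine map. We write $\mathbb P$ for the law of $h$.

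**Definition 2.1.** *For a product distribution $q$ on the free variables, let*

$$G(h,q)=\sum_u q(u)\log\frac{q(u)}{w_h(u)},\qquad w_h(u)=2^kp(h(u),u).$$

*The projected gap is $G_k(h)=\min_qG(h,q)$.*

The rescaled optimal solution $2^k\gamma^k(\mathbf x)$ of [7] is then $p_\theta(\mathbf x)e^{-G_k(h)}$.

## 3 The power of a few random projections

### 3.1 Exponential gains

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $1\le k\le n/2$, $N\le n/2$ and $12\le g\le N/\ell^{48}$. Then there is a posterior on $\{0,1\}^n$, of range at most $e^{2N}$, such that*

$$\mathbb P(G_k\le g)\ge1-\frac1n\qquad\text{and}\qquad G_0\ge c\min\Big\{e^g,\frac{\sqrt{gN}}{\ell^{23}}\Big\}.$$

*Proof sketch:* By biasing blocks of variables very slightly, a product distribution can store a message of $\tilde\Theta(\sqrt{gN})$ bits at a cost of only $g$ nats. We penalize configurations so that every good product distribution must store some message. Declining to store one costs about $e^g$.

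Each message comes with a set of heavily penalized configurations, which we call traps. A product distribution that stores the message cannot avoid them cheaply. However, the traps of one message lie in an affine subspace of small dimension. For almost every parity constraint, there is therefore a message all of whose traps are cut away. The full proof is in Appendix A.1.

For example, take $k=1$, $N=n/2$ and $g=\log n$. Mean-field inference underestimates $p_\theta(\mathbf x)$ by a factor $\exp(\tilde\Omega(\sqrt n))$. After one random constraint, it loses a factor of at most $n$ with high probability.

### 3.2 Limits for every posterior

**Theorem 3.2.** *Let $p$ have range at most $M\in[3,\infty]$, and put $N=\min\{n,\log M\}$. Let $1\le k<n$ and $g\ge1$. If $\mathbb P(G_k\le g)\ge1/n$, then*

$$G_0=\tilde O\big(k+g+\min\{e^g,\sqrt{gN}\}\big).$$

*Proof sketch:* We combine the solutions for many different projections into one unconstrained solution. An information argument first finds a large set of projections whose solutions lie within divergence about $g$ of one product distribution, outside a set of coordinates of low entropy. Crucially, this radius does not depend on $k$.

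After fixing some coordinates, we take the geometric mean of these solutions. Normalizing it multiplies its weights by $O(e^g)$. Alternatively, we can spend $\tilde O(\sqrt{gn})$ further nats fixing coordinates, until the solutions coincide. A separate argument replaces $n$ by $N$. The full proof is in Appendices A.2 to A.5.

Theorem 3.2 also holds if the optimizer chooses which $k$ variables to eliminate after seeing the constraints (Appendix A.2).

### 3.3 A tight trade-off

**Corollary 3.3.** *Let $1\le k\le n/2$, $12\le g\le n$, $M\in[10n,\infty]$ and $N=\min\{n,\log M\}$. Among posteriors of range at most $M$ with $\mathbb P(G_k\le g)\ge3/4$, the supremum of $G_0$ is*

$$\tilde\Theta\big(k+g+\min\{e^g,\sqrt{gN}\}\big).$$

The proof is in Appendix A.6. The last term does not depend on $k$, so the entire exponential gain is already available from the first constraint.

## 4 Consequences for mean and median aggregation

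The estimators of [7] take the mean or median of $T$ rescaled solutions. For a suitable $k$, both are at least $p_\theta(\mathbf x)/(64(n+1))$ with high probability.

**Corollary 4.1.** *Suppose that either estimator, with the mean-field family, $1\le k<n$ and $T\le n/2$, reaches this value with probability at least $1/2$. Then $G_0=\tilde O(k+\sqrt n)$. If the posterior has range $n^{O(1)}$, then $G_0=\tilde O(k)$.*

*Proof.* Both estimators are at most the largest of the $T$ values. A union bound gives $\mathbb P(G_k\le g)\ge1/n$ for $g=\log(64(n+1))$. Now apply Theorem 3.2. ∎

Thus one constraint can repair a gap of roughly $\sqrt n$, but every substantially larger gap needs $\tilde\Omega(G_0)$ constraints. A sigmoid belief network with polynomially many units and polynomially bounded weights and biases has polynomial range, so the second conclusion applies to it. Both conclusions cover amortized and locally optimal solutions, since these can only lower the exact projected bound.

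## 5 Discussion and related work

Ermon, Gomes, Sabharwal and Selman [6] estimate discrete sums by maximizing under random parity constraints. Zhu and Ermon [12] combine such constraints with variational inference. The closest earlier results are [9] and [7]. They introduce the family of Section 2.2 and show that some number of constraints suffices. We know of no earlier exponential separation between $G_0$ and $G_1$, and of no earlier bound on $G_0$ in terms of $k$ and $G_k$ for arbitrary posteriors.

Several of our tools come from elsewhere. Decomposing a measure at a small information cost is standard in the analysis of mean-field approximations [1, 5, 10], and Lemma A.1 follows that approach. The Fourier estimate in Lemma A.4 is a version of the usual analysis of inner-product extractors [3]. The low-degree truncation in Lemma A.5 is used for quantum product states in [2]. The traps are built from selective families [4, 11].

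The results are asymptotic, and we have not optimized the logarithmic factors. They give no numerical conclusion at $n=200$. They also concern only mean-field distributions on the free variables, and the trade-off for structured families remains open.

## A Appendix

### A.1 Proof of Theorem 3.1: The construction

Symbols introduced in this subsection are local to it. We use the following theorem of Hoeffding [8]. *Let $X$ be a sum of $B$ independent Bernoulli variables, and let $X'$ be binomial with $B$ trials and the same mean. For integers $i\le\mathbb EX\le j$, we have $\Pr(i\le X\le j)\ge\Pr(i\le X'\le j)$.*

**Parameters.** Put $g'=(g-5)/(1+1/\ell)$ and

$$\tau=\ell^6,\quad B=\Big\lceil\tau\sqrt{N/(2g')}\Big\rceil,\quad d=\lfloor N/B\rfloor,\quad m=dB,\quad\beta=\tau/B,\quad t=\lfloor d/\ell^{17}\rfloor.$$

Then $B\ge\ell^{29}$ and $d\ge\sqrt{gN}/\ell^6\ge g\ell^{18}$. Hence $g_0=d\tau^2/(2B)$ lies in $[(1-1/\ell)g',g']$. Let

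$$L=\min\big\{\tfrac12e^{(1-10/\ell)g_0},\ t/8\big\}.$$

The exponent is at least $(1-12/\ell)(g-5)$. This is at least $g-29$ when $g\le2\ell$, and otherwise the first term of the minimum exceeds $n$. It follows that $L\ge2g$ and $L=\Omega(\min\{e^g,\sqrt{gN}/\ell^{23}\})$. We will show that $G_0\ge L-g$.

We first work with one constraint and spins $z_0,\dots,z_m\in\{\pm1\}$. The spin $z_0$ is constrained, and the others form $d$ blocks of size $B$. The constraint prescribes $\prod_{i\in a}z_i$, where the set $a$ contains $0$ and is otherwise uniformly random.

**Generators.** Draw $D=72t\ell^6$ independent subsets of $\{0,\dots,m\}$, called generators. Each includes each element independently with probability $\rho=1/(3t\ell^5)$.

Call a set $I\subseteq[D]$ of generators *selective* if every nonempty $T\subseteq\{0,\dots,m\}$ with $|T|\le t$ meets some generator of $I$ in exactly one element. In that case, every subset of $T$ is the intersection of $T$ with a symmetric difference of at most $|T|$ generators of $I$. Indeed, choose a generator that meets $T$ only in $i$, handle $T\setminus\{i\}$ by induction, and add that generator if needed.

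Let $I(h)$ consist of the generators whose intersection with $a$ has even size. Fix $a$ with $|a|\ge m/4$, and fix $T$. A generator meets $T$ exactly once with probability at least $|T|\rho/2$. Given its intersection with $T$, it belongs to $I(h)$ with probability at least $\frac12(1-(1-2\rho)^{m/4-t})\ge\frac13$. So $I(h)$ fails to be selective with probability at most

$$\sum_{j\ge1}n^je^{-Dj\rho/6}\le2n^{-3}.$$

Also $\Pr(|a|<m/4)\le e^{-m/8}$, and a generator has more than $m/(t\ell^5)$ elements with probability at most $e^{-\rho m/3}$. By Markov's inequality, we can fix generators of size at most $m/(t\ell^5)$ such that $I(h)$ is selective for all but a $1/n$ fraction of the constraints $h$.

**Messages and traps.** A *message* is a pair $\omega=(I,j)$ with $I$ selective and $j\in[n]$. Give it a center $z^\omega\in\{\pm1\}^{m+1}$ that is constant on each block. Choose $z_0^\omega$ and the block values $x^\omega\in\{\pm1\}^d$ uniformly and independently. With positive probability, both of the following hold:

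- Distinct messages satisfy $\langle x^\omega,x^{\omega'}\rangle\le d/\ell^5$. This fails with probability at most $(n2^D)^2e^{-d/(2\ell^{10})}=o(1)$.
- Whenever $I(h)$ is selective, the center of some message $(I(h),j)$ violates the constraint $h$. This fails with probability at most $2^{m+1}2^{-n}=o(1)$.

Fix such centers. A *flip set* of $\omega=(I,j)$ is a symmetric difference of at most $t$ generators of $I$. It has at most $m/\ell^5$ elements. The *traps* of $\omega$ are obtained by negating $z^\omega$ on a flip set. There are at most $n4^D\le e^d$ pairs of a message and a flip set.

Let $\mu^\omega$ be the vector equal to $\beta x_j^\omega$ on block $j$ and to zero at coordinate $0$.

**Penalties.** For a finite set $\Lambda$ of vectors $\lambda\in[-\frac12,\frac12]^{m+1}$ with $\lambda_0=0$, define

$$\varphi_\Lambda(z)=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}e^{-\sigma(\lambda)}\prod_i(1+\lambda_iz_i),\qquad\sigma(\lambda)=\max_\omega\langle\lambda,\mu^\omega\rangle.$$

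Let $\Lambda_1$ consist of the vectors $\pm2^{-i}\mathbf 1_{\text{block }j}$, for $i\in[\ell]$ and $j\in[d]$. Let $\Lambda_2$ consist of two kinds of vectors:

- the block-constant vectors with block values $v/(2\tau)$, for $v\in\{-\tau,\dots,\tau\}^d$;
- the vectors equal to $z^\omega/2$ on $C\setminus\{0\}$ and to zero elsewhere, for a flip set $C$ of a message $\omega$.

Put $\varphi_1=\varphi_{\Lambda_1}$ and $\varphi_2=\varphi_{\Lambda_2}$.

Next, let $U$ denote the uniform distribution and $S_j$ the sum of the spins in block $j$. Put $w=\sqrt B/\ell$, $\alpha=1/\ell$ and

$$\psi(S)=\frac1{1+\alpha}\Big(\alpha+\frac{\mathbf 1\{|S|\le w\}}{U(|S_1|\le w)}\Big).$$

Let $f(s)$ be the expectation of $\psi(S_1)$ when the spins are independent with common mean $s/B$. Computing the likelihood ratio against $U$ and using symmetry gives

$$(1+\alpha)f(s)=\alpha+(1-s^2/B^2)^{B/2}\,\mathbb E_U\big[\cosh(S_1\operatorname{artanh}(s/B))\ \big|\ |S_1|\le w\big].$$

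At $s=\tau$, the inequality $\cosh x\le e^{x^2/2}$ bounds the last term by $\exp(-(1-2/\ell^2)\tau^2/(2B))$. Since $\tau^2/B\le\ell^{-17}$ and $\cosh x\ge1$, we obtain

$$f(\tau)\le e^{-(1-2/\ell)\tau^2/(2B)},\qquad f(s)\ge e^{-s^2/B}\quad\text{for }|s|\le w.\tag{1}$$

Put $\varphi_3(z)=\prod_j\big(\psi(S_j)/f(\tau)\big)$. Finally, let $\varphi_4$ equal $2^me^{-4\ell d}$ on traps and zero elsewhere.

With $\varphi=\varphi_1+\dots+\varphi_4\ge0$, the posterior is $p(z)=U(z)e^{\zeta-\varphi(z)}$, where $\zeta\ge0$ is the normalizing constant. Each $\varphi_i$ is at most $e^m$. For $\varphi_3$, this follows from $\psi\le B+1$ and $f\ge1/(\ell+1)$.

**The projected gap is small.** Suppose $I(h)$ is selective, and choose $\omega=(I(h),j)$ whose center violates the constraint. Its flip sets meet $a$ evenly, so all its traps violate the constraint as well.

Let $q$ have means $\mu^\omega$ on the free spins. Then $\mathrm{KL}(q\|U)\le m(\beta^2/2+\beta^4)\le g-5$. The penalties $\varphi_1,\varphi_2,\varphi_3$ do not involve $z_0$, and each has expectation at most 1 by its definition.

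A trap $z$ of any other message satisfies

$$\langle\mu^\omega,z\rangle\le\tau d/\ell^5+2\beta m/\ell^5=3\ell d.$$

Its probability is therefore at most $2^{-m}e^{3\ell d}$, and so $\varphi_4$ also has expectation at most 1. Thus $G(h,q)\le g-1-\zeta$. Since $G(h,q)\ge-\log2$, this also shows that $\zeta\le g$.

**The mean-field gap is large.** It suffices to prove $\mathrm{KL}(q\|U)+\mathbb E_q\varphi>L$ for every product distribution $q$ on all $m+1$ spins. Suppose this fails for some $q$ with mean vector $\mu$. Pinsker's inequality gives $\|\mu\|_2^2\le2L$. Using $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, the bound $\mathbb E_q\varphi_\Lambda\le L$ gives

$$\langle\lambda,\mu\rangle\le\sigma(\lambda)+\sum_i\lambda_i^2\mu_i^2+\log(L|\Lambda|)\qquad(\lambda\in\Lambda).\tag{2}$$

In particular,

$$\langle\lambda,\mu\rangle\le\sigma(\lambda)+\ell d\qquad(\lambda\in\Lambda_2).\tag{3}$$

*Step 1: the block means are nearly bounded by $\tau$.* Let $s_j$ and $\kappa_j$ be the sums of $\mu_i$ and of $\mu_i^2$ over block $j$. For $\eta=2^{-i}$ with $i\in[\ell]$, Eq. (2) for $\Lambda_1$ gives $|s_j|\le\tau+\eta\kappa_j+3\ell/\eta$. Choose $\eta$ so that $\eta\sqrt{1+\kappa_j}\in(\frac14,\frac12]$.

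Define $v_j$ by clipping $s_j$ to $[-\tau,\tau]$ and rounding toward zero. Then $|s_j-v_j|\le13\ell\sqrt{1+\kappa_j}$. Since $\sum_j\kappa_j\le2L$,

$$\|s-v\|_2\le14\ell\sqrt d,\qquad\|s-v\|_1\le14\ell d.\tag{4}$$

*Step 2: the block means are not too small.* If $|s_j|\le w/2$, Hoeffding's theorem and Eq. (1) give $\mathbb E_q\psi(S_j)\ge f(s_j)\ge e^{-s_j^2/B}$. Otherwise, $\psi\ge e^{-\ell}\ge e^{-4\ell^3s_j^2/B}$. The blocks are independent, so

$$\log\mathbb E_q\varphi_3\ge(1-2/\ell)g_0-4\ell^3\|s\|_2^2/B.$$

If $\|s\|_2^2\le d\tau^2/\ell^4$, the right side is at least $(1-10/\ell)g_0>\log L$, which is impossible. Hence $\|s\|_2>\ell^4\sqrt d$, and Eq. (4) gives $\|v\|_2^2\ge\ell^8d/4$.

*Step 3: $q$ stores a message.* Apply Eq. (3) to the vector with block values $v/(2\tau)$. Since $\langle v,s\rangle\ge\|v\|_2^2$, some message $\omega$ satisfies $\langle v,x^\omega\rangle\ge\|v\|_2^2/\tau-2\ell d$. By Eq. (4),

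$$\langle s,x^\omega\rangle\ge\ell^2d/4-16\ell d.$$

*Step 4: $q$ gives too much weight to a trap.* At most $8L\le t$ coordinates have $|\mu_i|>\frac12$. By selectivity, some trap $z$ of $\omega$ agrees with the sign of $\mu$ on all of them. Let $C$ be its flip set. Eq. (3) gives

$$\sum_{i\in C\setminus\{0\}}z_i^\omega\mu_i\le\beta|C|+2\ell d\le3\ell d.$$

Hence $\langle\mu,z\rangle\ge\ell^2d/4-22\ell d-1$. Every product $\mu_iz_i$ is at least $-\frac12$, so

$$2^{m+1}q(z)=\prod_i(1+\mu_iz_i)\ge e^{\langle\mu,z\rangle-2L}.$$

It follows that $\mathbb E_q\varphi_4\ge\exp(\ell^2d/4-27\ell d)>L$, a contradiction.

**Padding.** Add $k-1$ independent uniform variables as the other constrained variables. Add independent Bernoulli$(1/n)$ free variables until there are $n$ variables in total. This leaves $G_0$ unchanged. Setting the new free variables to zero increases the projected gap by at most 1. The range is at most $4e^m+n\ell\le e^{2N}$. ∎

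### A.2 Proof of Theorem 3.2: Preliminaries

Put $K=g+(k+2)\ell$. Let $F_0$ be the set of maps $h$ with $G_k(h)\le g$ and $\sum_uw_h(u)\le2n$. The sum has expectation 1, so $\mathbb P(F_0)\ge1/(2n)$. We will only use $\mathbb P(F_0)\ge e^{-K}$.

This slack also covers an adaptive choice of constrained variables. Suppose that, with probability at least $1/n$, a uniform system of $k$ equations has an invertible set of $k$ columns whose elimination gives gap at most $g$. Discard the systems with $\sum_uw_h(u)>2n$, a condition that does not depend on the columns. Some fixed set of columns then works with probability at least $1/(2n^{k+1})\ge e^{-K}$. Given that these columns are invertible, the reduced map is uniform.

For $h\in F_0$, fix an optimal solution $q_h$. For any $q$, Jensen's inequality gives $\mathbb E_q\log_+(w_h/q)\le\log(1+2n)$. Hence

$$\mathbb E_q\log_+(q/w_h)\le G(h,q)+2\ell.\tag{5}$$

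Let $h$ be uniform on a subset of $F_0$, and let $u\sim q_h$ and $y=h(u)$. Given $h$, the law of $(y,u)$ has divergence $G(h,q_h)+k\log2$ from $p$. Therefore

$$I(h;y,u)\le g+k\log2\le K.\tag{6}$$

For a product distribution $q$, we write $q_i(\cdot)$ for its $i$th marginal, $q_i=q_i(1)$, and $q_V$ for its marginal on a set $V$. We use four elementary facts.

- **(a)** Binary entropy satisfies $H(x)\le x\log(e/x)\le\ell x+1/n$. Thus $H(q_V)\le1+\ell\sum_{i\in V}q_i$.
- **(b)** We have $\mathrm{KL}(q_i\|r_i)\ge\sum_x(\sqrt{q_i(x)}-\sqrt{r_i(x)})^2$. Thus each of $q_i(x)$ and $r_i(x)$ is at most twice the other plus $2\,\mathrm{KL}(q_i\|r_i)$.
- **(c)** For any event $E$, data processing gives $\pi(E)\log(1/\pi'(E))\le\mathrm{KL}(\pi\|\pi')+1$.
- **(d)** For $h\in F_0$, we have $G_0\le K+H(q_h)$. To see this, average the gap of the point mass at $(h(u),u)$ over $u\sim q_h$.

Relabeling $u_i$ as $1-u_i$ preserves $\mathbb P$. Whenever a reference product distribution $r$ is chosen, we may therefore assume $r_i\le\frac12$.

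### A.3 Proof of Theorem 3.2: Finding many nearby solutions

**Lemma A.1.** *Let $h$ be uniform on a finite set $F$, and let $u$ be drawn from a product distribution $q_h$. Suppose $I(h;u)\le I_0$, where $I_0\ge1$. Then there are a product distribution $r$ and a set $F'\subseteq F$ with $|F'|\ge e^{-6\ell^2I_0}|F|$ such that $\mathrm{KL}(q_h\|r)\le(1+3/\ell)I_0$ for all $h\in F'$.*

*Proof.* Let $\pi$ be the law of $h$ and $\pi_u$ its law given $u$. Let $r^u$ be the product distribution with marginals $\mathbb E[q_{h,i}|u]$. A conditional mean minimizes the expected divergence in the second argument, so

$$\mathbb E\,\mathrm{KL}(q_{h,i}\|r_i^u)\le\mathbb E\,\mathrm{KL}\big(q_{h,i}\,\big\|\,\mathbb E[q_{h,i}|u_{<i}]\big)=I(h;u_i|u_{<i}).$$

Summing over $i$ gives $\mathbb E\,\mathrm{KL}(q_h\|r^u)\le I_0$. Also $\mathbb E\,\mathrm{KL}(\pi_u\|\pi)\le I_0$. Choose $u$ with

$$\mathbb E_{\pi_u}\mathrm{KL}(q_h\|r^u)+\ell^{-1}\mathrm{KL}(\pi_u\|\pi)\le(1+1/\ell)I_0.$$

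Take $r=r^u$, and let $F'$ contain all $h$ that satisfy the claimed bound. Markov's inequality gives $\pi_u(F')\ge1/(2\ell)$. By (c), $\log(1/\pi(F'))\le2\ell(2\ell I_0+1)\le6\ell^2I_0$. ∎

**Lemma A.2.** *Let $L\ge1$, and consider at most $n$ numbers $r_i\in[0,\frac12]$. Either $\sum_ir_i\le5\ell L$, or there is $\varepsilon\in[1/n,1/4]$ such that both of the following hold:*

- *some set $J$ of $\lceil L/\varepsilon\rceil$ indices has $\varepsilon<r_i\le2\varepsilon$;*
- *the set $V=\{i:r_i\le\varepsilon\}$ has $\sum_{i\in V}r_i\le5\ell L$.*

*Proof.* Consider the at most $2\ell$ classes $(\varepsilon,2\varepsilon]$, where $\varepsilon\in[1/n,1/4]$ is a power of two. A class with fewer than $L/\varepsilon$ members has sum at most $2L$. The numbers below all classes have sum at most 2. Take the lowest class with at least $L/\varepsilon$ members. If there is none, the first alternative holds. ∎

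**Lemma A.3.** *Either $G_0=\tilde O(K)$, or there are a set $F\subseteq F_0$ with $\mathbb P(F)\ge e^{-13\ell^2K}$, a set $J_1$ of free coordinates, and product distributions $r^{(1)}$ and $r$ such that every $h\in F$ satisfies*

$$\mathrm{KL}(q_h\|r^{(1)})\le2K,\qquad H(q_{h,J_1})=\tilde O(K),\qquad\mathrm{KL}(q_{h,J_1^c}\|r)\le\bar g:=(1+3/\ell)(g+1).$$

*Proof.* Eq. (6) and Lemma A.1 give $r^{(1)}$ and a set $F_1\subseteq F_0$, with $\mathbb P(F_1)\ge e^{-7\ell^2K}$, on which the first bound holds.

Apply Lemma A.2 to $r^{(1)}$ with $L=\ell^3K$. In its first alternative, facts (a), (b) and (d) give $G_0=\tilde O(K)$. Otherwise, let $J_1$ be the resulting set $J$. The entropy bound follows from (a) and (b).

Let $h$ be uniform on $F_1$, and put $X=u_{J_1^c}$. We claim that

$$I(h;y,u_{J_1}|X)\ge k\log2-1.\tag{7}$$

Together with Eq. (6), this gives $I(h;X)\le g+1$. A second application of Lemma A.1 then completes the proof.

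To prove Eq. (7), let $h_1,\dots,h_k$ be the coordinate functions of $h$. Draw $h_j'$ from the law of $h_j$ given $(X,h_{<j})$, conditionally independently of $(h,u)$. The equation $h_j(u)=y_j$ always holds, so the chain rule and data processing give

$$I(h;y,u_{J_1}|X)=\sum_jI(h_j;y,u_{J_1}|X,h_{<j})\ge-\sum_j\log\Pr(h_j'(u)=y_j).\tag{8}$$

Let $\pi_j$ be the probability that the coefficients of $h_j$ and $h_j'$ differ on at most a quarter of $J_1$. If $h_j'$ were uniform and independent of $(X,h)$, this probability would be at most $e^{-|J_1|/8}$. The actual law of $(h_j',X,h)$ has divergence

$$\Lambda_j=(n-k+1)\log2-H(h_j|X,h_{<j})$$

from that reference law. By (c), $\pi_j\le8(\Lambda_j+1)/|J_1|$. Moreover,

$$\sum_j\Lambda_j=\log(1/\mathbb P(F_1))+I(h;X)\le8\ell^2K.$$

Since $|J_1|\ge4\ell^3K$, we get $\sum_j\pi_j\le18/\ell$.

By (b), all but $8K/\varepsilon\le|J_1|/8$ coordinates of $J_1$ have $q_{h,i}\in[\varepsilon/4,1-\varepsilon/4]$. Given $(h,X,h_j')$, the vector $u_{J_1}$ has law $q_{h,J_1}$. If the coefficients differ on more than a quarter of $J_1$, the bit $h_j(u)+h_j'(u)$ therefore has bias at most $(1-\varepsilon/2)^{|J_1|/8}\le e^{-L/16}$. Thus

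$$\Pr(h_j'(u)=y_j)\le\tfrac12\big(1+e^{-L/16}+\pi_j\big).$$

Substituting this into Eq. (8) proves Eq. (7). ∎

### A.4 Proof of Theorem 3.2: Merging solutions

**Lemma A.4.** *Let $J$ be a set of free coordinates, and let $\varepsilon\in[\frac1{2n},\frac12]$ satisfy $\varepsilon|J|\ge50(k+\ell)$. Let $F^*$ be a set of maps with $\mathbb P(F^*)\ge e^{-|J|/16}$. Suppose product distributions $q_h^*$, for $h\in F^*$, satisfy the following:*

1. *They fix a common set of coordinates, disjoint from $J$, to common values. All other marginals lie in $[\varepsilon,1-\varepsilon]$.*
2. *There is one distribution $\rho$ with $\mathrm{KL}(\rho\|q_h^*)\le\Gamma$ for all $h$.*
3. *We have $\mathbb E_{q_h^*}\log_+\big(q_h^*/(e^tw_h)\big)\le\Phi$ for all $h$.*

*Then*

$$G_0\le t+\Gamma+3+11e^\Gamma\Phi+2\ell\sum_{i\in J}\max_hq_{h,i}^*.$$

*Proof.* Fix $b$ and the columns of $A$ outside $J$ so that at least an $e^{-|J|/16}$ fraction of the choices of $A_J$ lie in $F^*$. In this proof, $h$ is uniform over those choices.

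Put $\tilde q(u)=\exp\mathbb E_h\log q_h^*(u)$. The Gibbs variational principle and condition 2 give $\sum_u\tilde q(u)\ge e^{-\Gamma}$. The normalization $Q$ of $\tilde q$ is a product distribution with $\tilde q\ge e^{-\Gamma}Q$. Each $Q_i$ lies between the extreme values of $q_{h,i}^*$.

For a function $f(h)\in[-1,1]$ and a nonzero $\chi\in\{0,1\}^k$, define

$$\hat f_\chi(v)=\mathbb E_h\big[f(h)(-1)^{\chi^\top A_Jv}\big].$$

Two independent copies of $\chi^\top A_J$ are within Hamming distance $|J|/4$ with probability at most $e^{|J|/16}e^{-|J|/8}$. Expanding the square therefore gives

$$\mathbb E_{v\sim Q_J}\hat f_\chi(v)^2\le(1-2\varepsilon)^{|J|/4}+e^{-|J|/16}\le2e^{-\varepsilon|J|/8}.$$

We use at most $2n+1$ functions $f$: the constant 1, and $\frac1{2\ell}\log q_{h,i}^*(x)$ for each unfixed $i$ and each $x\in\{0,1\}$. Call $v$ *good* if $|\hat f_\chi(v)|\le2^{-k}n^{-2}$ for all these functions and all $\chi\ne0$. By Markov's inequality, the vectors that are not good have $Q_J$-probability at most

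$$2(2n+1)8^kn^4e^{-\varepsilon|J|/8}\le\tfrac12.$$

Let $y$ be arbitrary, and let $u$ be any point in the support of $Q$ with $u_J$ good. Fourier inversion gives

$$\big|2^k\,\mathbb E_h[f\,\mathbf 1\{h(u)=y\}]-\mathbb E_hf\big|\le n^{-2}.$$

So $\Pr(h(u)=y)\ge2^{-k-1}$, and conditioning on this event changes each $\mathbb E_hf$ by at most $3n^{-2}$. It therefore changes $\mathbb E_h\log q_h^*(u)$ by at most $6\ell/n\le1$. By Jensen's inequality,

$$\mathbb E_h[q_h^*(u)\mid h(u)=y]\ge e^{-1-\Gamma}Q(u).$$

The function $\theta_{y,u}(x)=x\log_+\big(x/(e^t2^kp(y,u))\big)$ is nonnegative, nondecreasing and convex. Averaging condition 3 over $h$ and applying Jensen's inequality again gives

$$\Phi\ge\sum_{y,\ u:\,u_J\text{ good}}2^{-k-1}\theta_{y,u}\big(e^{-1-\Gamma}Q(u)\big).$$

For the product distribution $\bar Q(y,u)=2^{-k}Q(u)$, this says

$$\mathbb E_{\bar Q}\Big[\mathbf 1\{u_J\text{ good}\}\big(\log(\bar Q/p)-t-\Gamma-1\big)_+\Big]\le2e^{1+\Gamma}\Phi.$$

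Conditioning $\bar Q$ on $u_J=v$ gives a product distribution whose gap is

$$\log(1/Q_J(v))+\mathbb E_{\bar Q}[\log(\bar Q/p)\mid u_J=v].$$

The average of this gap over $v\sim Q_J$, conditioned to be good, is at most $2H(Q_J)+t+\Gamma+1+4e^{1+\Gamma}\Phi$. Fact (a) completes the proof. ∎

### A.5 Proof of Theorem 3.2: The three bounds

We may assume the second alternative of Lemma A.3. Put

$$s=\sum_{i\notin J_1}r_i,\qquad\Delta=\sqrt{\bar g}\,\big(2\sqrt s+\sqrt{\bar g}\big).$$

Fact (b) and Cauchy–Schwarz give $\sum_{i\notin J_1}|q_{h,i}-r_i|\le\Delta$ for $h\in F$.

We run the following argument twice, first with $L=\ell^5K$ and then with $L=\ell^5(K+\Delta)$. Apply Lemma A.2 to $r$. In its first alternative, facts (a), (b) and (d) give $G_0=\tilde O(L)$, which implies the bound sought in that run. Otherwise we obtain $\varepsilon$, $J$ and $V$. Let $V_0=J_1\cup V$, and let $R$ be the set of remaining free coordinates. Then $J\subseteq R$, $r_i>\varepsilon$ on $R$, and $H(q_{h,V_0})=\tilde O(L)$.

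**Selecting a partial assignment.** In each run we draw, given $h\in F$, a random partial assignment $W$. It fixes $V_0$ to a sample from $q_{h,V_0}$. It also fixes a subset of $R$ whose expected size is at most $L/(\ell^2\varepsilon)$. We will specify a property of $(h,W)$ that holds with probability at least $3/5$ for each $h$.

Call a pair $(h,W)$ *successful* if it can occur, has this property, and fixes at most half of $J$. By Markov's inequality, success has probability at least $3/5-2/\ell^2\ge1/2$.

Let $h$ be uniform on $F$. Applying (a) to the indicators of the fixed coordinates, and allowing one bit for each fixed value, gives

$$I(h;W)\le I(h;u_{V_0})+H(W_R)\le K+(\ell+1)L/(\ell^2\varepsilon)+1.$$

The law of $(h,W)$ therefore has divergence $\log(1/\mathbb P(F))+I(h;W)=O(|J|/\ell)$ from $\mathbb P\times\mathrm{law}(W)$. By (c), some fixed $W$ is successful for a set $F^*$ of maps with $\mathbb P(F^*)\ge e^{-|J|/32}$.

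We apply Lemma A.4 to $F^*$, using the unfixed part of $J$ and the parameter $\varepsilon/2$. In both runs, the unfixed marginals will be within a factor $1\pm1/\ell$ of $r_i$. Condition 1 then holds, and the last term of the lemma's bound is $\tilde O(L)$.

**The bound in terms of $e^g$.** We may assume $g\le\ell$, since otherwise $G_0\le n\le e^g$. Then $\bar g\le g+5$. Take $L=\ell^5K$, and put

$$B_h=\{i\in R:|q_{h,i}-r_i|>r_i/\ell\}.$$

By (b), each $i\in B_h$ contributes at least $r_i/(9\ell^2)$ to the divergence from $r$. Thus $\sum_{i\in B_h}r_i\le18\ell^3$ and $|B_h|\le18\ell^3/\varepsilon\le L/(\ell^2\varepsilon)$.

Let $W$ be a sample from $q_h$ on $V_0\cup B_h$, and let $q_h^*$ be $q_h$ conditioned on $W$. By (a) and (b), this sample has entropy $\tilde O(K)$. By Eq. (5) and Markov's inequality, there is $t=\tilde O(K)$ such that, with probability at least $3/5$, both

$$q_h^*\le e^tq_h\qquad\text{and}\qquad\mathbb E_{q_h^*}\log_+(q_h/w_h)\le15\ell.$$

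This is the required property. It gives condition 3 with $\Phi=15\ell$.

On an unfixed coordinate, both likelihood ratios $q_{h,i}(\cdot)/r_i(\cdot)$ lie in $[1-1/\ell,1+1/\ell]$. On that interval, comparing second derivatives gives

$$x-1-\log x\le\frac{x\log x-x+1}{1-1/\ell}.$$

Hence $\mathrm{KL}(r_i\|q_{h,i})\le\mathrm{KL}(q_{h,i}\|r_i)/(1-1/\ell)$. Let $\rho$ follow $W$ on the fixed coordinates and $r$ elsewhere. Condition 2 then holds with $\Gamma=g+7$, and Lemma A.4 yields

$$G_0\le\tilde O(K)+O(\ell e^g).\tag{9}$$

**The bound in terms of $\sqrt{gs}$.** Take $L=\ell^5(K+\Delta)$. For $i\in R$, write

$$q_{h,i}=(1-\alpha_i)r_i+\alpha_ix_i,\qquad x_i\in\{0,1\},\quad\alpha_i\in[0,1],\quad\alpha_ir_i\le|q_{h,i}-r_i|.$$

Besides sampling $V_0$, let $W$ fix each $i\in R$ to $x_i$ independently with probability $\alpha_i$. This fixes at most $\Delta/\varepsilon$ coordinates of $R$ in expectation. Let $q^W$ follow $W$ on the fixed coordinates and $r$ elsewhere. Then $\mathbb E[q^W|h]=q_h$.

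For $i\in R$, concavity of entropy and $r_i\ge1/n$ give

$$H(q_{h,i})-(1-\alpha_i)H(r_i)\le(2\ell+1)|q_{h,i}-r_i|.$$

Apart from its entropy term, $G(h,q)$ is linear in $q$. Therefore

$$\mathbb E[G(h,q^W)\mid h]\le g+H(q_{h,V_0})+(2\ell+1)\Delta=\tilde O(L).$$

By Eq. (5) and Markov's inequality, condition 3 holds for $q_h^*=q^W$, with $t=0$ and some $\Phi=\tilde O(L)$, with probability at least $3/5$. This is the required property. For fixed $W$, all the $q_h^*$ coincide, so we can take $\Gamma=0$. Lemma A.4 yields

$$G_0=\tilde O(K+\sqrt{gs}).\tag{10}$$

**The dependence on the range.** Clearly $s\le n$. The next lemma gives a second bound on $s$.

**Lemma A.5.** *If $M<\infty$, then $G_0\le g+4$ or $s=\tilde O(K+\log M)$.*

*Proof.* Put $f_h(u)=\log p(h(u),u)-2^{-k}\sum_y\log p(y,u)$. Under $\mathbb P$, these variables are centered, pairwise independent and bounded by $M$ in absolute value. Extending $q_h$ by independent uniform variables $y$ shows that

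$$G_0\le G(h,q_h)+\sum_uq_h(u)f_h(u).\tag{11}$$

In each free coordinate, complete the unit vector $\sqrt{r_i^{(1)}(\cdot)}$ to an orthonormal basis of $\mathbb R^2$. Let $\Pi$ be the orthogonal projection onto the span of the tensor products that use the second basis vector at most $D=\lceil3K+3\log M\rceil$ times. Its rank $\nu$ is at most $(n+1)^D$.

For $h\in F$, let $a_i$ be the squared coefficient of $\sqrt{q_{h,i}(\cdot)}$ on the second basis vector. By (b), $\sum_ia_i\le2K$. Hence

$$\|\sqrt{q_h}-\Pi\sqrt{q_h}\|_2^2\le2^{-D}\prod_i(1+a_i)\le M^{-2}.$$

Put $\beta=\mathbb P(F)/(M^2\nu)$ and $\Omega=\{u:\Pi_{uu}>\beta\}$, so that $|\Omega|\le\nu/\beta$. Let $T_h$ be the diagonal matrix with entries $f_h(u)\mathbf 1\{u\notin\Omega\}$. Pairwise independence gives

$$\mathbb E\|\Pi T_h\Pi\|_{\mathrm{Frob}}^2=\sum_{u\notin\Omega}\Pi_{uu}^2\,\mathbb Ef_h(u)^2\le M^2\beta\nu=\mathbb P(F).$$

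Thus some $h\in F$ has $\|\Pi T_h\Pi\|\le1$. For this $h$, we get $|\langle\sqrt{q_h},T_h\sqrt{q_h}\rangle|\le3$.

If $q_h(\Omega)\le1/M$, Eq. (11) gives $G_0\le g+4$. Otherwise $\max_uq_h(u)\ge\beta/(M\nu)$, and

$$\sum_i\min\{q_{h,i},1-q_{h,i}\}\le-\log\max_uq_h(u)=\tilde O(K+\log M).$$

By (b), $s$ is at most twice the left side plus $2\bar g$. ∎

Since $g\le K$, Eq. (10) and Lemma A.5 give $G_0=\tilde O(K+\sqrt{gN})$. Together with Eq. (9) and $K=\tilde O(k+g)$, this proves Theorem 3.2. ∎

### A.6 Proof of Corollary 3.3

The upper bound is Theorem 3.2. If $g\le N/(2\ell^{48})$, Theorem 3.1 with $N/2$ in place of $N$ attains the term $\min\{e^g,\sqrt{gN}\}$ up to polylogarithmic factors. Otherwise that term is $\tilde O(g)$. It remains to attain $\Omega(k+g)$.

Let $j=\min\{k+\lfloor g\rfloor-1,\ n-1\}$. Give weight 1 to the $2^j$ even-weight words supported on the first $j+1$ coordinates, and weight $e^{-10n}$ to all other words. The resulting posterior has range $10n$.

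For two distinct words, the events that they satisfy the constraints are independent or disjoint. By Chebyshev's inequality, one of the $2^j$ chosen words satisfies them with probability at least $1-2^{k-j}\ge3/4$. A point mass at such a word gives $G_k\le(j-k+1)\log2\le g$.

Now let $q$ be any product distribution. If $\sum_i\min\{q_i,1-q_i\}\ge\frac14$, the total parity is odd with probability at least $\frac12(1-e^{-1/2})>0.19$. Then $\mathrm{KL}(q\|p)\ge1.9n-n\log2\ge n$. Otherwise some point has $q$-probability at least $\frac34$, and (c) gives $\mathrm{KL}(q\|p)\ge\frac34j\log2-1$. Since $j\ge(k+g)/2$, in both cases $\mathrm{KL}(q\|p)=\Omega(k+g)$. ∎
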